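\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.35in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Sparse Covering Theorem for Deep Ramp Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barron and Klusowski showed that a depth $L$ ramp (ReLU) network of composite variation $v$ is within $Lv/\sqrt M$, in any $\mathbb{L}^2(P)$ norm, of a network built from $M$ of its paths, and that such networks are few. We give a short proof with the same constants. When the error at each node is multiplied by the number of chosen paths through that node, the errors passed between layers cancel. What remains is linear in the sample, and the bound follows from the variance of an independent sum. No hybrid networks or conditional distributions are needed. The same inequality yields two features of the stated theorem that the original argument leaves open: one finite cover serves all values of the total variation, and its members lie in the class being covered.
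\end{abstract}

\section{Introduction}\label{sec:intro}

A deep network can have many more weights than observations and still predict well. One explanation is that a network of small norm is close to a sparse network, and that sparse networks have short descriptions. Barron and Klusowski \cite[Theorem 1]{BK18} made this quantitative for ramp activations, using norms of products of the weight matrices where earlier bounds such as \cite{BFT17} used products of norms. Their risk bound of order $[(L^3\log d)/n]^{1/2}$ rests on this covering theorem.

Their approximant is formed by drawing $M$ random paths through the network. Its weights are ratios of random counts, and much of the proof goes into handling these ratios, one layer at a time and conditionally on their denominators. We keep the approximant and replace the analysis. Clearing the denominators gives an inequality at each node, and because every path that enters a node also leaves it, the sum of these inequalities collapses. The result is a deterministic bound on the error by a sum of ordinary sampling errors (Lemma~\ref{lmm:cancel}). The proof is self-contained.

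One point of the statement needs care. The approximants in \cite{BK18} are members of a finite set multiplied by the total variation $V$ of the target. Part (a) of our theorem gives all the bounds of \cite[Theorem 1]{BK18} and its refinement in this form. Part (b) gives the principal assertion exactly as worded there, with a single finite subfamily. For the companion assertion on reduced variation, the multiplier $V$ cannot be dispensed with (Remark~\ref{rmk:reduced}).

Sections~\ref{sec:deep} and~\ref{sec:variation} recall the setting of \cite{BK18}, and Section~\ref{sec:cover} defines and counts the approximants. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares the argument with earlier work.

\section{Deep Ramp Networks}\label{sec:deep}

Fix a depth $L\ge2$. Layer $0$ consists of the output node $o$, with activation $\phi_o(u)=u$. Each hidden layer $\ell=1,\dots,L-1$ has $d_\ell$ nodes, half with activation $\phi_i(u)=u_+$ and half with $\phi_i(u)=-u_+$. Layer $L$ has $2d_{in}$ input nodes, whose values $y_j(x)$ are the coordinates of $x\in[-1,1]^{d_{in}}$ and their negatives. An edge $ij$ joins a node $i$ to a node $j$ of the next layer inward and has weight $w_{ij}\ge0$. With an output weight $w_0\ge0$, the network computes
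\[
y_i=\phi_i\Big(\sum_j w_{ij}y_j\Big),\qquad f(W,x)=w_0\,y_o(x).
\]
Each $\phi_i$ is $1$-Lipschitz and positively homogeneous. A fixed $1$-Lipschitz function may also be applied to the output. We omit it, since it increases neither distances nor cardinalities.

Throughout, $\sum_i$ runs over the non-input nodes of \emph{all} layers, $0/0=0$, and $\|\cdot\|$ is the norm of $\mathbb{L}^2(P)$ for a probability measure $P$ on the cube. Let $\bar d$ be the geometric mean of $d_2,\dots,d_{L-1}$, with $\bar d=\infty$ if the widths are unrestricted. Terms involving $\bar d$ are absent when $L=2$.

\section{Variations and the Path Distribution}\label{sec:variation}

A path $\gamma=(o,j_1,\dots,j_L)$ has weight $w_\gamma=w_0w_{oj_1}\cdots w_{j_{L-1}j_L}$, and the \emph{variation} of the network is $V=\sum_\gamma w_\gamma$. The subnetwork variations are the total weights of the partial paths on either side of a node:
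\begin{equation}\label{eq:recursion}
V_j^{out}=\sum_i V_i^{out}w_{ij},\qquad V_i^{in}=\sum_j w_{ij}V_j^{in},
\end{equation}
starting from $V_o^{out}=w_0$ and from $V_j^{in}=1$ at the inputs. Deleting a largest term from the second sum, say the one with $j=j^*(i)$, gives $V_i^{in,red}$. Put
\[
\overline V=\frac1{2L}\sum_i\big(V_i^{out}+V_i^{in}\big),\qquad
\overline V^{red}=\frac1{2L}\sum_i\big(V_i^{out}+V_i^{in,red}\big).
\]
The \emph{composite variation} is $\overline V\sqrt V$, and the \emph{composite reduced variation} is $\overline V^{red}\sqrt V$. Let $\calF_{L,v}$ be the set of functions computed by networks of composite variation at most $v$.

By induction $|y_j|\le V_j^{in}$, so $|f|\le V$. If $V=0$ then $f=0$ and there is nothing to approximate, so assume $V>0$. Then $a_\gamma=w_\gamma/V$ is a probability distribution on paths. It visits node $i$ and edge $ij$ with probabilities
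\[
a_i=V_i^{out}V_i^{in}/V,\qquad a_{ij}=V_i^{out}w_{ij}V_j^{in}/V.
\]
Paths and nodes of probability zero are left out from here on. The normalized outputs $z_j=y_j/V_j^{in}$ satisfy $|z_j|\le1$ and, by homogeneity,
\begin{equation}\label{eq:normal}
f=Vz_o,\qquad z_i=\phi_i(\mu_i),\quad\text{where}\quad\mu_i=\sum_j\frac{a_{ij}}{a_i}\,z_j.
\end{equation}

The variance at node $i$ is $\sigma_i^2=\sum_j(a_{ij}/a_i)\|z_j-\mu_i\|^2$. Replacing the mean $\mu_i$ by $0$ or by $z_{j^*(i)}$ can only increase this sum, so
\begin{equation}\label{eq:sigma}
\sigma_i^2\le1,\qquad \sigma_i^2\le4V_i^{in,red}/V_i^{in}.
\end{equation}

\section{Constructing and Counting the Approximants}\label{sec:cover}

Let $\Gamma=(\gamma_1,\dots,\gamma_M)$ be a list of paths, of which $K_i$ visit node $i$ and $K_{ij}$ use edge $ij$. These counts are conserved:
\begin{equation}\label{eq:flow}
K_o=M,\qquad \sum_jK_{ij}=K_i,\qquad \sum_iK_{ij}=K_j\quad(j\ne o).
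\end{equation}
As in \cite{BK18}, let $g_\Gamma$ be the network function with output weight $1$ and edge weights $K_{ij}/K_i$. At most $LM$ of its edge weights are nonzero. Its node values $\tilde z_j$ equal $z_j$ at the inputs and satisfy
\begin{equation}\label{eq:sparse}
K_i\tilde z_i=\phi_i\Big(\sum_jK_{ij}\tilde z_j\Big),\qquad g_\Gamma=\tilde z_o.
\end{equation}
The set $\calG_M$ of all functions $g_\Gamma$, over all lists of $M$ paths in the architecture, depends on neither $W$ nor $P$.

\begin{lemma}\label{lmm:count}
$|\calG_M|\le\big(6\,d_{in}\min\{\bar d,2M\}^{L-2}\big)^M$.
\end{lemma}

\begin{proof}
Reordering the list, or permuting hidden nodes of the same layer and sign, does not change $g_\Gamma$. A layer has at most $M$ visited nodes of either sign. So for $2\le\ell\le L-1$ we may take the visited nodes of layer $\ell$ to lie in a fixed set of size $\min\{d_\ell,2M\}$.

Order the list so that paths sharing a node of layer $1$ are consecutive. For each path, record its nodes on layers $2,\dots,L$, and whether its node on layer $1$ is that of the preceding path, a new positive node, or a new negative node. These $M$ records determine $g_\Gamma$, and the number of values each can take is at most
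\[
3\cdot2d_{in}\prod_{\ell=2}^{L-1}\min\{d_\ell,2M\}\le6\,d_{in}\min\{\bar d,2M\}^{L-2}.\qedhere
\]
\end{proof}

\section{Main Result}\label{sec:main}

For an integer $M\ge1$, write
\[
H_M=(L-2)M\log(\min\{\bar d,2M\})+M\log(8e\,d_{in}).
\]
By Lemma~\ref{lmm:count}, $\log|\calG_M|\le H_M$.

\begin{theorem}[{cf.\ \cite[Theorem 1]{BK18}}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] For every network $f=f(W,\cdot)$ and every $P$, there is $g\in\calG_M$ with
\begin{equation}\label{eq:refined}
\|f-Vg\|^2\le\frac VM\Big[\sum_i\sigma_i\sqrt{V_i^{out}V_i^{in}}\,\Big]^2.
\end{equation}
The right side is at most $[Lv/\sqrt M]^2$ if $\overline V\sqrt V\le v$, and at most $[2Lv^{red}/\sqrt M]^2$ if $\overline V^{red}\sqrt V\le v^{red}$.

\item[(b)] For every $v>0$ there is a subfamily $\widetilde\calF_{L,v}\subset\calF_{L,v}$ of log-cardinality at most $H_M$, consisting of multiples of members of $\calG_M$, with the following property. For every $P$ and every $f\in\calF_{L,v}$, some $\tilde f\in\widetilde\calF_{L,v}$ satisfies
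\[
\|f-\tilde f\|^2\le\Big[\frac{Lv}{\sqrt M}\Big]^2.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
For every $P$, the covering $\epsilon$-entropy of $\calF_{L,v}$ in $\mathbb{L}^2(P)$ is at most $H_M$ with $M=\lceil L^2v^2/\epsilon^2\rceil$.
\end{corollary}

\begin{remark}\label{rmk:reduced}
For the reduced variation, part (a) gives the cover $V\calG_M$ for each value of $V$, with no claim about the reduced variation of its members. This is also what the proof in \cite{BK18} gives. No finite cover can serve all $V$. Indeed, take a single path from the input $x_1$ through positive nodes, with $w_0=\eta$, innermost weight $V/\eta$, and its other weights equal to $1$. It computes $V(x_1)_+$, and every $V_i^{in,red}$ vanishes. Its composite reduced variation is $\eta\sqrt V/2$, which is as small as we please. Thus, for any $v^{red}>0$, the class contains all positive multiples of $(x_1)_+$.
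\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We attach to each path $\gamma=(o,j_1,\dots,j_L)$ one function of $x$ for each non-input node. At the output, let $h_o(\gamma)=z_{j_1}$. At a hidden node $i$, let
\[
h_i(\gamma)=
\begin{cases}
z_j-\mu_i&\text{if $\gamma$ uses the edge $ij$,}\\
0&\text{if $\gamma$ avoids $i$.}
\end{cases}
\]
Write $\E_a$ for the average over one path drawn from $a$. By \eqref{eq:normal}, $\E_ah_o=z_o$, and $\E_ah_i=0$ for hidden $i$. For all $i$, including $i=o$, where $a_o=1$,
\begin{equation}\label{eq:moments}
\E_a\|h_i-\E_ah_i\|^2=a_i\sigma_i^2,\qquad \E_a\|h_i\|^2\le a_i.
\end{equation}

\begin{lemma}\label{lmm:cancel}
For every list $\Gamma$ of $M$ paths of positive weight and every $\delta>0$, pointwise in $x$,
\begin{equation}\label{eq:key}
|\delta Mg_\Gamma-z_o|\le\sum_i\Big|\,\delta\sum_{m=1}^Mh_i(\gamma_m)-\E_ah_i\Big|.
\end{equation}
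\end{lemma}

\begin{proof}
Let $e_j=|\tilde z_j-z_j|$, which is zero at the inputs. For hidden $i$, put $R_i=\sum_mh_i(\gamma_m)=\sum_jK_{ij}z_j-K_i\mu_i$. By \eqref{eq:normal}, \eqref{eq:sparse} and the Lipschitz property,
\[
K_ie_i=\Big|\phi_i\Big(\sum_jK_{ij}\tilde z_j\Big)-\phi_i(K_i\mu_i)\Big|\le|R_i|+\sum_jK_{ij}e_j.
\]
Add these inequalities over all hidden $i$. By \eqref{eq:flow}, each node $j$ of layers $2,\dots,L-1$ contributes $K_je_j$ to both sides. Only layer $1$ survives, and
\[
\sum_jK_{oj}e_j\le\sum_{i\ne o}|R_i|.
\]
The left side bounds the difference between $Mg_\Gamma=\sum_jK_{oj}\tilde z_j$ and $\sum_mh_o(\gamma_m)=\sum_jK_{oj}z_j$. Multiply by $\delta$ and apply the triangle inequality to obtain \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of part (a)]
Take $\delta=1/M$ and draw $\gamma_1,\dots,\gamma_M$ independently from $a$. The $i$th term of \eqref{eq:key} is the error of a sample mean. By \eqref{eq:moments}, its mean square over $\Gamma$ and $x$ is $a_i\sigma_i^2/M$. The triangle inequality in $\mathbb{L}^2$ therefore gives
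\[
\big(\E\|Vg_\Gamma-f\|^2\big)^{1/2}\le\frac V{\sqrt M}\sum_i\sigma_i\sqrt{a_i}
=\sqrt{\frac VM}\,\sum_i\sigma_i\sqrt{V_i^{out}V_i^{in}}.
\]
Some list does at least as well as the average, which proves \eqref{eq:refined}. The other two bounds follow from \eqref{eq:sigma} and $\sqrt{pq}\le(p+q)/2$.
\end{proof}

For part (b) we round the multiplier down to a grid, and we sample in a way that cannot increase the composite variation. Lemma~\ref{lmm:cancel} applies unchanged.

\begin{proof}[Proof of part (b)]
Let $\widetilde\calF_{L,v}$ consist of those functions $sg$ that lie in $\calF_{L,v}$, where $g\in\calG_M$ and $s\in[0,v)$ is a multiple of $v/3^M$. Since $3\cdot6<8e$, Lemma~\ref{lmm:count} bounds its log-cardinality by $H_M$.

Given $f$ of composite variation at most $v$, put $S=\sum_i\sqrt{a_i}$. Then $S\ge\sum_ia_i=L$ and $VS\le L\overline V\sqrt V\le Lv$, so $V\le v$. If $V\le Lv/\sqrt M$, take $\tilde f=0$. Otherwise $M>4$ and $V/(M(M+1))>v/M^3\ge v/3^M$, so some grid point $s$ satisfies
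\[
\frac1{M+1}\le1-\frac sV\le\frac1M.
\]
With $\delta=s/(MV)$, this says that $\delta\le1/(M+1)$ and $1-M\delta\le1/M$.

Give each path the cost $c(\gamma)=\sum_{i\in\gamma}a_i^{-1/2}$, summed over its non-input nodes, so that $\E_ac=S$. Lay the paths along $[0,1)$ as intervals of lengths $a_\gamma$, in order of increasing cost. Functions of a path are then functions on $[0,1)$. For $m=1,\dots,M$ independently, let $\gamma_m$ be the path at a uniform point of $I_m=[(m-1)\delta,m\delta)$.

\emph{Accuracy.} For any real function $h$ of a path, splitting into variance and squared bias gives
\[
\E\Big(\delta\sum_mh(\gamma_m)-\int_0^1h\Big)^2
\le\delta\int_0^{M\delta}h^2+\Big(\int_{M\delta}^1h\Big)^2
\le\frac1M\int_0^1h^2,
\]
where the last step uses Cauchy--Schwarz. By \eqref{eq:moments}, the $i$th term of \eqref{eq:key} thus has mean square at most $a_i/M$. As in part (a), some list satisfies
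\[
\|sg_\Gamma-f\|\le VS/\sqrt M\le Lv/\sqrt M.
\]

\emph{Membership.} The cost is nondecreasing and $I_{M+1}\subset[0,1)$, so $\delta c(\gamma_m)\le\int_{I_{m+1}}c$. Hence $\sum_iK_i/\sqrt{a_i}=\sum_mc(\gamma_m)\le S/\delta$, and Cauchy--Schwarz gives $\sum_i\sqrt{K_i}\le S/\sqrt\delta$.

Put $\lambda_i=\sqrt{sK_i/M}$ at the non-input nodes and $\lambda_j=1$ at the inputs. Consider the network with output weight $\sqrt s$, weights $\lambda_iK_{ij}/(K_i\lambda_j)$ on the visited edges, and zero weights elsewhere. By homogeneity its node values are $\lambda_i\tilde z_i$, so it computes $sg_\Gamma$. By \eqref{eq:recursion} and \eqref{eq:flow}, both of its subnetwork variations at a non-input node $i$ equal $\lambda_i$, and its variation is $s$. Its composite variation is therefore
\[
\frac{\sqrt s}L\sum_i\lambda_i
=\frac s{L\sqrt M}\sum_i\sqrt{K_i}
\le\frac{sS}{L\sqrt{M\delta}}
=\frac{\sqrt{sV}\,S}L\le\frac{VS}L\le v.
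\]
Thus $sg_\Gamma\in\widetilde\calF_{L,v}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The path distribution, the approximants $g_\Gamma$, the variance bounds \eqref{eq:sigma}, the relabelling of wide layers and the balancing of subnetwork variations are all due to Barron and Klusowski \cite{BK18}. Their proof also propagates errors by the Lipschitz property, weighted by the empirical path frequencies. The present argument differs in three ways.

\begin{enumerate}
\item The error analysis in \cite[Section 7]{BK18} interpolates between the target and the approximant by a sequence of hybrid networks. It expands the squared error of each step over pairs of nodes and conditions on their counts. It then uses the conditional multinomial laws and conditional independence of the edge counts, followed by repeated applications of Cauchy--Schwarz. Here all of this is replaced by Lemma~\ref{lmm:cancel} and the variance of a sample mean. The point is that $R_i$ is a sum of exactly $M$ independent terms, in which a path that misses node $i$ contributes zero.

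\item The count in \cite[Sections 4 and 5]{BK18} goes through multisets and entropy estimates for binomial coefficients. Lemma~\ref{lmm:count} writes down a code directly, and its constant $6$ in place of $8e$ leaves room to encode the multiplier.

\item Lemma~\ref{lmm:cancel} holds for every list of paths, so the sampling scheme can be changed freely. This is what permits part (b), which goes beyond the argument in \cite{BK18}. There, networks of different variations are to be padded with a null node up to a common value $V_0$. This gives the bound $L^2V_0\overline V^2/M$, which can exceed $L^2v^2/M$. The composite variation of the approximant is not estimated there.
\end{enumerate}

Sparsification by random sampling goes back to Maurey \cite{Pisier81} and was applied to single hidden-layer networks in \cite{Barron93}. Stratified versions appear in \cite{Makovoz96,KB18}, where they serve to reduce variance. In part (b) the strata serve to enforce a constraint. Comparing each block of a sorted list with the next block is an old device, familiar from bin packing \cite{FL81}.

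Among later works, the closest is that of Theisen et al.\ \cite{Theisen19}, who extend the sampling argument of \cite{BK18} to several outputs, pooling and other norms. They also state a count of a different form, which is not used here. Barron and Klusowski \cite{BK19}, building on \cite{GRS18}, bound the risk and the metric entropy in terms of $V$ alone through Gaussian complexity. That route gives better statistical rates, but it does not produce one family of sparse networks for every $P$, as Theorem~\ref{thm:main} does. E and Wojtowytsch \cite{EW20} use Maurey's lemma to approximate multi-layer functions of finite path norm by finite networks. Covers built one layer at a time, under other norm constraints, are given in \cite{BFT17,Shamir26}.

\begin{thebibliography}{99}

\bibitem{Barron93}
A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

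\bibitem{BK18}
A.~R. Barron and J.~M. Klusowski.
Approximation and estimation for high-dimensional deep learning networks.
arXiv:1809.03090, 2018.

\bibitem{BK19}
A.~R. Barron and J.~M. Klusowski.
Complexity, statistical risk, and metric entropy of deep nets using total path variation.
arXiv:1902.00800, 2019.

\bibitem{BFT17}
P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky.
Spectrally-normalized margin bounds for neural networks.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{EW20}
W.~E and S.~Wojtowytsch.
On the Banach spaces associated with multi-layer ReLU networks: Function representation, approximation theory and gradient descent dynamics.
arXiv:2007.15623, 2020.

\bibitem{FL81}
W.~Fernandez de la Vega and G.~S. Lueker.
Bin packing can be solved within $1+\varepsilon$ in linear time.
\emph{Combinatorica}, 1(4):349--355, 1981.

\bibitem{GRS18}
N.~Golowich, A.~Rakhlin, and O.~Shamir.
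Size-independent sample complexity of neural networks.
In \emph{Conference on Learning Theory}, 2018.

\bibitem{KB18}
J.~M. Klusowski and A.~R. Barron.
Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls.
arXiv:1607.07819, 2016.

\bibitem{Makovoz96}
Y.~Makovoz.
Random approximants and neural networks.
\emph{J. Approx. Theory}, 85(1):98--109, 1996.

\bibitem{Pisier81}
G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5. \'Ecole Polytechnique.

\bibitem{Shamir26}
O.~Shamir.
A sample complexity bound for deep neural networks with Frobenius and operator norm constraints.
arXiv:2612.08890, 2026.

\bibitem{Theisen19}
R.~Theisen, J.~M. Klusowski, H.~Wang, N.~S. Keskar, C.~Xiong, and R.~Socher.
Global capacity measures for deep ReLU networks via path sampling.
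arXiv:1910.10245, 2019.

\end{thebibliography}

\end{document}
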